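# Roads as Spatial Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spatial treatments are points in a $d$-dimensional region of width $\lambda$ and spillovers decay with exponent $\gamma$, Faridani and Leung (2026) estimate the uncontaminated effect of one treatment at rate $\lambda^{-d/(2+d/\gamma)}$ by keeping treatments apart. We ask what happens when treatments are lines in the plane, such as roads. Keeping lines apart makes consistent estimation impossible, and drawing them independently gives the rate for $d=1$. We prove that the minimax rate over all designs and all estimators is the rate for $d=3/2$, up to a factor $\lambda^{o(1)}$. The optimal design uses so many lines that a typical unit is close to many of them, yet each line passes alone through a small clearing. We construct it from a random lattice over a number field.

**JEL Codes**: C14, C21, C93

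**Keywords**: experimental design, spatial treatments, interference, minimax rates, point-line incidences

## 1 Introduction

Many place-based interventions are long and thin. Roads, railways, power lines, firebreaks, and patrol routes run across a region, affect the units beside them, and interact where they meet. This paper asks how accurately an experiment can measure the effect of one such intervention in the absence of all others.

Pollmann (2023) and Wang et al. (2025) give causal frameworks for treatments assigned to sites. Faridani and Leung (2026), henceforth FL, study optimal design for the *uncontaminated* effect, which compares one treated site with none and averages over a distribution $F$ of sites. Their sites are points, and their design separates them by Matérn thinning. It converges at rate $\lambda^{-q(d)}$, where
$$q(d)=\frac{d}{2+d/\gamma},$$
and they show that no design and linear estimator does better. We keep their spillover model and estimand and replace points with lines. Separation is then unavailable, because lines that represent $F$ must cross.

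One might expect the rate for $d=1$, since a line has codimension one. One might instead expect $d=2$, since lines form a two-parameter family. We show that the minimax root mean squared error is
$$\lambda^{-q(3/2)+o(1)}=\lambda^{-3\gamma/(4\gamma+3)+o(1)}\qquad\text{for every }\gamma>0.$$

Our design marks one *station* on each line and measures outcomes only there. In a region rescaled to unit width, each station must be at distance $\delta$ from all other lines. Independent draws accommodate about $\delta^{-1}$ lines. We construct a random configuration of nearly $\delta^{-3/2}$ lines with this property. It also averages every bounded function of the line and station almost as accurately as an independent sample of that size. This is the main technical result.

Without the sampling requirement, this is the minimal distance problem of discrete geometry. Cohen, Pohoata, and Zakharov (2025) prove that at most $\delta^{-3/2-o(1)}$ lines fit. Pohoata (2026), building on Hunter et al. (2026), attains that exponent. His $n$ lines take only about $n^{1/3}$ directions, and a station's position determines its line's direction, so they do not resemble a sample. We borrow his two central ideas: the norm in a totally real number field gives separation, and convexity across the field's embeddings excludes unwanted incidences. We apply them to a random lattice and bound the variance of the result. Moment formulas for random lattices go back to Siegel (1945) and Rogers (1955); see Kelmer and Yu (2022) for a related formula on a cone.

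Faridani and Niehaus (2026) prove minimax rates for linear estimators under spatial interference. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) study minimax risk in network experiments. One half of our lower bound adapts the construction of Faridani and Niehaus and of FL, in which part of the effect is determined at a large spatial scale. The other half is specific to lines. It shows that any design leaving many clearings must sample lines poorly.

## 2 Setup

Units are distributed on a region $\mathcal R\subseteq B(0,\lambda)\subset\mathbb R^2$ according to a known finite measure $\eta$. Here $B(x,s)$ is a closed ball and $\lambda\ge1$. For $\vartheta\in[0,\pi)$, let $\nu=(\cos\vartheta,\sin\vartheta)$, $\nu^\perp=(-\sin\vartheta,\cos\vartheta)$, and
$$\ell(\vartheta,\rho)=\{z\in\mathbb R^2:\langle z,\nu\rangle=\rho\}.$$
A treatment set $S$ is a finite set of lines, identified with their union. A unit at $x$ has non-stochastic potential outcomes $Y_x(S)$, measurable in $(x,S)$. We use FL's spillover model.

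**Assumption 1 (Spillovers).** There are $c,\gamma>0$ such that $|Y_x(S)-Y_x(S')|\le c\,s^{-\gamma}$ whenever $s>0$ and $S\cap B(x,s)=S'\cap B(x,s)$.

A *design* is a joint distribution for the realized treatment set $\boldsymbol S$ and any auxiliary random variables. An *estimator* is any function of these and of the observed outcomes $(Y_x(\boldsymbol S))_{x\in\mathcal R}$.

### 2.1 Causal Estimand

Fix $\bar\Delta>0$ and an interval $\Delta\subseteq[0,\bar\Delta]$. The *corridor* of a line $\ell$ is $\{x:\operatorname{dist}(x,\ell)\in\Delta\}$. Let $\eta_\ell$ be the restriction of $\eta$ to the corridor, normalized to have mass one. Given a distribution $F$ over lines, the estimand is
$$\theta_0=\int\tau(\ell)\,dF(\ell),\qquad \tau(\ell)=\int\big(Y_x(\{\ell\})-Y_x(\varnothing)\big)\,d\eta_\ell(x).$$
This is the average effect of a single road on those who live along it. We take $F$ to be the law of $\ell(\vartheta,\lambda\rho)$, where $(\vartheta,\rho)$ has density $f$.

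### 2.2 Design

We describe designs at unit scale and later dilate them by $\lambda$. A *flag* $\omega=(\vartheta,\rho,y)$ consists of the line $\ell(\omega)=\ell(\vartheta,\rho)$ and the station $z(\omega)=\rho\nu+y\nu^\perp$ on it. Lebesgue measure on flags is $d\omega=d\vartheta\,d\rho\,dy=d\vartheta\,dz$. Let $\Omega=[0,\pi)\times[-2,2]^2$.

**Definition 1.** A *$(\delta,n)$-sample with constant $C$* is a random finite family of flags $\omega_i\in\Omega$ and real weights $W_i$ with the following properties.

- **(S1)** If $i\ne i'$ and $W_i\ne0$, then $\operatorname{dist}(z(\omega_i),\ell(\omega_{i'}))\ge\delta$.
- **(S2)** For every measurable $a:\Omega\to[-1,1]$, the sum $T(a)=\sum_iW_ia(\omega_i)$ has mean $\int_\Omega a\,d\omega$ and variance at most $C/n$.
- **(S3)** $\mathbf E\sum_iW_i^2\le C/n$ and $\mathbf E(\sum_i|W_i|)^2\le C$.

Given such a sample, draw independent $D_i\sim\mathrm{Ber}(1/2)$ and treat $\boldsymbol S=\{\lambda\ell(\omega_i):D_i=1\}$.

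Like FL, we obtain the sample by thinning a larger set of proto-sites. Each of our proto-sites carries $k+1$ flags. One is placed in the region, and the other $k$ act as marks that decide whether it is kept. This is a cut-and-project construction in the spirit of Meyer (1972).

**Proto-sites.** Fix a totally real number field $K$ of degree $k+1\ge2$, with ring of integers $\mathcal O$, discriminant $d_K$, and zeta function $\zeta_K$. Its real embeddings, indexed by $j=0,\dots,k$, make $\mathcal O$ a lattice in $\mathbb R^{k+1}$. Let
$$\mathcal X=\{(p,\xi)\in(\mathbb R^3\setminus\{0\})^2:\xi\cdot p=0\}.$$
The group $G=SL_3(\mathbb R)^{k+1}$ acts on $\mathcal X^{k+1}$ by $(p_j,\xi_j)\mapsto(g_jp_j,g_j^{-\top}\xi_j)$. A vector in $\mathcal O^3$ is *primitive* if its entries generate the unit ideal. Let $\mathcal X(\mathcal O)\subset\mathcal X^{k+1}$ be the set of orthogonal pairs of primitive vectors, and let $\Gamma=SL_3(\mathcal O)$. Draw $g$ from the invariant probability measure on $G/\Gamma$. The proto-sites are the elements of $g\mathcal X(\mathcal O)$.

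**Thinning.** For $\delta\le20^{-(k+1)}$, set
$$R=(20^{k+1}\delta)^{-1/2},\qquad h=\frac{R^{-1/k}}{300\sqrt k},\qquad R_0=R,\quad R_1=\dots=R_k=1.$$
Let $H$ be the set of $k$-tuples of flags satisfying
$$1\le\rho_j\le2,\qquad|y_j|\le h\quad(1\le j\le k),\qquad\Big|\sum_{j=1}^k\rho_j^2-2k\Big|\le h^2.$$
Its volume $|H|$ is of order $h^{k+2}$. Keep a proto-site if its components can be written as
$$p_j=R_j\alpha_j\,(1,z(\omega_j)),\qquad \xi_j=R_j\beta_j\,(-\rho_j,\nu_j)\tag{1}$$
with all $\alpha_j,\beta_j\in(1,2)$, $\omega_0\in\Omega$, and $(\omega_1,\dots,\omega_k)\in H$. It contributes the flag $\omega_0$ to the sample.

The definition of $H$ places the $k$ auxiliary stations jointly near a sphere in $\mathbb R^{2k}$, with the auxiliary lines nearly tangent to it. As in Behrend (1946), it is the curvature of the sphere that prevents coincidences.

**Weights.** Fix a smooth probability density $b$ with compact support in $(1,2)$, and let
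$$\varphi(\alpha,\beta)=-(\alpha\partial_\alpha+\beta\partial_\beta+1)\,[b(\alpha)b(\beta)].$$
A retained proto-site receives the weight
$$W=\frac{1}{c_KR^4|H|}\prod_{j=0}^k\frac{\varphi(\alpha_j,\beta_j)}{\alpha_j\beta_j},\qquad c_K=\frac1{d_K^{5/2}\zeta_K(2)\zeta_K(3)}.\tag{2}$$
We call the result the *lattice sample*.

### 2.3 Estimator

For a flag $\omega$, define the local outcome
$$\mu(\omega,S)=\lambda f(\vartheta,\rho)\int Y_x(S)\,\mathbf 1\{|\langle x,\nu^\perp\rangle-\lambda y|\le1/2\}\,d\eta_{\lambda\ell(\omega)}(x),$$
which is zero where $f=0$. It involves only the units in a stretch of corridor of length one beside the station. The estimator is a weighted comparison of treated and untreated stations:
$$\hat\theta=2\sum_iW_i\,(2D_i-1)\,\mu(\omega_i,\boldsymbol S).$$

## 3 Asymptotic Theory

We let $\lambda\to\infty$. The region, $\eta$, and the potential outcomes may vary with $\lambda$. The interval $\Delta$, the density $f$, and the constants in the assumptions are fixed. The notation $\lesssim$ hides constants that depend only on these and on fixed choices such as $K$ and $b$.

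**Assumption 2 (Bounded Response).** There is $M>0$ such that $|Y_x(S)|\le M$ for all $x$ and $S$.

**Assumption 3 (Density).** (a) The density $f$ is bounded, vanishes for $|\rho|>1$, and is bounded away from zero on $[0,\pi)\times[-\rho_*,\rho_*]$ for some $\rho_*\in(0,1]$. (b) There is $C_0$ such that, whenever $f(\vartheta,\rho)>0$, the corridor of $\ell=\ell(\vartheta,\lambda\rho)$ has positive mass and $\sup_x\eta_\ell(B(x,1))\le C_0/\lambda$.

Part (a) says that roads in all directions are of interest. Part (b) says that a corridor's population is spread along its length. Both hold if $\Delta$ has positive length, $\eta$ is uniform on $B(0,\lambda)$, and $F$ is uniform over lines within $\lambda/2$ of the origin.

The *risk* of a design and estimator is the supremum of the root mean squared error over potential outcomes satisfying Assumptions 1 and 2.

### 3.1 Rate of Convergence

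**Theorem 1.** *For every $\varepsilon>0$ there are a field $K$ and a constant $C$ such that, for all sufficiently small $\delta$, the lattice sample is a $(\delta,\delta^{-3/2+\varepsilon})$-sample with constant $C$.*

Property (S2) places no smoothness requirement on $a$. This matters because the model allows the effect of a road to vary arbitrarily with its route.

**Remark 1.** The weights take both signs. Writing a tilde for the Mellin transform,
$$\tilde\varphi(s_1,s_2)=\iint\varphi(\alpha,\beta)\,\alpha^{s_1-1}\beta^{s_2-1}d\alpha\,d\beta=(s_1+s_2-1)\,\tilde b(s_1)\tilde b(s_2).\tag{3}$$
The factor $s_1+s_2-1$ cancels a pole in the second moment of the proto-sites. The pole is related to the secondary term in counts of zeros of quadratic forms (Getz, 2018). Without this cancellation, our argument would not improve on independent sampling.

**Theorem 2.** *Under Assumption 3, the estimator $\hat\theta$ based on a $(\delta,n)$-sample with a fixed constant has risk $\lesssim(\lambda\delta)^{-\gamma}+n^{-1/2}$. In particular, for every $\varepsilon>0$, a lattice sample with $\delta=\lambda^{-4\gamma/(4\gamma+3)}$ gives risk $\lesssim\lambda^{-q(3/2)+\varepsilon}$.*

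### 3.2 Minimax Rate

**Theorem 3.** *Under Assumption 3, there is $c_*>0$ such that, for all sufficiently large $\lambda$, every design and every estimator have risk at least $c_*\lambda^{-q(3/2)}$.*

Theorems 2 and 3 determine the minimax exponent. They leave a factor $\lambda^{o(1)}$ between the bounds, which we have not removed.

To see where $3/2$ comes from, divide the region into cells of side $r=\lambda\delta$, and suppose that the design leaves $m$ of them free of roads. If $m$ is small, there are few places to observe a road in isolation, and the mean squared error is at least of order $\min\{r^{-2\gamma},1/m\}$. If $m$ is large, the experiment reveals nothing about the value of routing a road through any of $m$ cells, which costs $m\delta^3$. The terms $1/m$ and $m\delta^3$ are equal at $m=\delta^{-3/2}$.

**Remark 2.** The theorem of Cohen, Pohoata, and Zakharov (2025) limits the number of lines that have an isolated point. It does not directly give Theorem 3. An estimator could use many isolated stretches of a few lines to estimate the contamination, and then correct the outcomes of many contaminated lines. Our proof covers such strategies and does not use their theorem.

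### 3.3 Simpler Designs

The *trimmed sample* consists of $n=\lfloor1/\delta\rfloor$ independent uniform flags in $\Omega$, with $\delta\le1$. Let $I_i$ indicate that station $i$ is at distance at least $\delta$ from all other sampled lines, and set
$$W_i=\frac{|\Omega|\,I_i}{n\,\mathbf P(I_i=1\mid\omega_i)}.$$

**Theorem 4.** *Suppose Assumption 3 holds and $\lambda$ is sufficiently large.*

*(a) If treated lines never cross in $B(0,\lambda)$, every estimator has risk $\gtrsim1$.*

*(b) Suppose that, given their number, the treated lines are i.i.d. copies of $\ell(\vartheta,\lambda\rho)$, where $(\vartheta,\rho)$ has a fixed density bounded away from zero on $[0,\pi)\times[-\rho_*,\rho_*]$. Then every estimator has risk $\gtrsim(\lambda\log\lambda)^{-q(1)}$.*

*(c) The trimmed sample with $\delta=\lambda^{-2\gamma/(2\gamma+1)}$ gives risk $\lesssim\lambda^{-q(1)}$.*

Independent placement therefore loses a power of $\lambda$, however the data are analyzed. For $\gamma=2$, the exponents are $2/5$ for independent lines, $6/11$ for optimally placed lines, and $2/3$ for FL's points in the plane.

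## 4 Practical Implementation

The lattice sample establishes what is attainable, but we do not recommend it at realistic sample sizes. The proof gives an effective sample size of nearly $\delta^{-3/2+2/k}$. This exceeds $\delta^{-1}$ only for $k\ge5$, and the separation constant deteriorates exponentially in $k$.

The trimmed sample is easy to use. Its inclusion probabilities are
$$\mathbf P(I_i=1\mid\omega_i)=\big(1-\mathbf P(\operatorname{dist}(z(\omega_i),\ell)<\delta\mid\omega_i)\big)^{n-1},$$
where $\ell$ is the line of an independent uniform flag. These are at least $1/2$. Under either design, outcomes need only be collected beside the stations, and lines with $W_i=0$ or $f=0$ need not be built.

## 5 Conclusion

The shape of a spatial treatment changes the rate at which its uncontaminated effect can be learned. For lines in the plane the effective dimension is $3/2$, and attaining it requires dependence among the routes. Our results concern straight lines that cross the whole region. The rates for shorter segments and curved routes remain open, as does a normal approximation under the lattice design.

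## Appendix A. Proofs of Main Results

For $u\in\mathbb R^{k+1}$, write $Nu=\prod_j|u_j|$. Products and quotients of such vectors are taken coordinatewise. Fraktur letters denote nonzero ideals of $\mathcal O$ unless stated otherwise, $N\mathfrak a$ is the ideal norm, and $\mu_K$ is the Möbius function on ideals. A nonzero $u\in\mathcal O$ has $Nu\ge1$ and no zero coordinate.

### A.1 Theorem 1

Consider two points of $\mathcal X^{k+1}$ of the form (1), and mark the second with primes. Their $G$-invariant inner products are
$$u_j=\xi_j\cdot p_j'=\alpha_j'\beta_jU_j,\qquad v_j=\xi_j'\cdot p_j=\alpha_j\beta_j'V_j,\tag{A.1}$$
where $z_j=z(\omega_j)$ and
$$U_j=R_j^2(\langle\nu_j,z_j'\rangle-\rho_j),\qquad V_j=R_j^2(\langle\nu_j',z_j\rangle-\rho_j').$$

**Step 1: Separation.** Let the two points be distinct retained proto-sites, arising from $(p,\xi)$ and $(p',\xi')$ in $\mathcal X(\mathcal O)$. Then $u=\xi\cdot p'\in\mathcal O$. We claim that $u\ne0$.

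Suppose $u=0$. Then $z_j'=z_j+t_j\nu_j^\perp$ for every $j$, with $|t_0|\le6$. Computing $\sum_{j\ge1}\|z_j'\|^2$ in two ways gives
$$\sum_{j\ge1}(y_j+t_j)^2=\sum_{j\ge1}(\rho_j'^2-\rho_j^2+y_j'^2)\le(k+2)h^2.$$
Hence $|t_j|\le3\sqrt k\,h$ for $j\ge1$.

Both $p$ and $p'$ are orthogonal to the primitive vector $\xi$, so $p\times p'=m\xi$ with $m\in\mathcal O$. This relation is preserved by $G$. Since $(1,z_j)\times(1,z_j')=-t_j(-\rho_j,\nu_j)$, we have $|m_j|=R_j\alpha_j\alpha_j'|t_j|/\beta_j$. Therefore
$$Nm\le24R\,(12\sqrt k\,h)^k<1,$$
and $m=0$. By primitivity, $p'=ep$ with $e\in\mathcal O$. Each $e_j=\alpha_j'/\alpha_j$ lies in $(1/2,2)$, so $N(e-1)<1$ and $p'=p$.

Now $\xi$ and $\xi'$ are both orthogonal to $p$, so $\xi\times\xi'=m'p$ with $m'\in\mathcal O$. Comparing first entries in (1) gives $|m_j'|\le4R_j|\sin(\vartheta_j'-\vartheta_j)|$. Since $z_j'=z_j$,
$$y_j'=y_j\cos(\vartheta_j'-\vartheta_j)-\rho_j\sin(\vartheta_j'-\vartheta_j),$$
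so the sine is at most $2h$ in absolute value for $j\ge1$. Thus $Nm'\le4R(8h)^k<1$ and $m'=0$. As before, $\xi'=\xi$, contradicting distinctness.

So $u\ne0$, and by symmetry $v\ne0$. Because $|U_j|\le5$ for $j\ge1$,
$$1\le Nu\le20^{k+1}R^2\operatorname{dist}(z_0',\ell(\omega_0)).$$
This is (S1).

**Step 2: Moments.** Let $d\mathbf x$ be the $G$-invariant measure on $\mathcal X^{k+1}$ obtained in each factor by dividing the form $dp\,d\xi$ by $d(\xi\cdot p)$. If $R_j=1$, the coordinates (1) give $dp=\alpha^2d\alpha\,dz$, $d\xi=\beta^2d\beta\,d\vartheta\,d\rho$, and $\xi\cdot p=\alpha\beta(\langle\nu,z\rangle-\rho)$. Restoring the scale,
$$d\mathbf x=R^4\prod_j\alpha_j\beta_j\,d\alpha_j\,d\beta_j\,d\omega_j.$$
By (3), $\iint\varphi=1$. Lemma B.2(a) and (2) therefore give $\mathbf ET(a)=\int a$ and
$$\mathbf E\sum_iW_i^2\lesssim(R^4|H|)^{-1}\lesssim R^{-3}h^{-2}.\tag{A.2}$$

For $\boldsymbol\omega=(\omega_0,\dots,\omega_k)$, define
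$$\bar a(\boldsymbol\omega)=a(\omega_0)\,\mathbf 1_\Omega(\omega_0)\,\mathbf 1_H(\omega_1,\dots,\omega_k)/|H|.$$
Let $\psi$ be the density of the image of $\varphi(\alpha,\beta)\varphi(\alpha',\beta')$ under the map to $(\alpha'\beta,\alpha\beta')$. It is smooth and symmetric, has compact support in $(1,4)^2$, and satisfies $\tilde\psi=\tilde\varphi^{\,2}$. Put $\Psi(u,v)=\prod_j\psi(u_j,v_j)$.

By Step 1, every off-diagonal term of $T(a)^2$ has $u,v\ne0$, so Lemma B.2(b) applies. Where all $u_j,v_j$ are nonzero, (A.1) lets us replace the coordinates $\beta,\beta'$ by $u,v$. Integrating out $\alpha,\alpha'$ then gives
$$\mathbf ET(a)^2=\mathbf E\sum_iW_i^2a(\omega_i)^2+\iint\bar a(\boldsymbol\omega)\bar a(\boldsymbol\omega')\,\kappa(U,V)\,d\boldsymbol\omega\,d\boldsymbol\omega',\tag{A.3}$$
where, with $A$ defined in (B.1),
$$\kappa(U,V)=\frac{d_K\zeta_K(2)\zeta_K(3)}{NU\,NV}\sum_{u,v\in\mathcal O\setminus\{0\}}A(u,v)\,\Psi(u/U,v/V).\tag{A.4}$$

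The coefficient $A(u,v)$ is nonnegative and at most the number of ideals dividing both $u$ and $v$. Applying Lemma B.1 to each such ideal gives $|\kappa|\lesssim\sum_{\mathfrak d}N\mathfrak d^{-2}\lesssim1$. The same bound holds with $|\varphi|$ in place of $\varphi$. This justifies the interchanges in (A.3) and, with (A.2), shows that $\mathbf E(\sum_i|W_i|)^2\lesssim1$.

**Step 3: Variance.** Fix $\sigma\in(1/2,3/4)$. By Lemma B.3,
$$\kappa(U,V)-1=(\kappa_1(U)-1)+(\kappa_1(V)-1)+O\big((NU\,NV)^{-\sigma}\big).$$
By Lemma B.4 and symmetry, each of the first two terms contributes $O(R^{-3}h^{-4})$ to (A.3). For the remainder, drop the last constraint defining $H$ and apply Lemma B.5 for each $j$. Its contribution is
$$\lesssim R^{-4\sigma}h^{2k}|H|^{-2}\lesssim R^{-4\sigma}h^{-4}.$$
Combining these bounds with (A.2),
$$\operatorname{Var}T(a)+\mathbf E\sum_iW_i^2\lesssim R^{-4\sigma}h^{-4}\lesssim\delta^{2\sigma-2/k}.$$
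The fields $\mathbb Q(\cos(2\pi/m))$ are totally real and have unbounded degree. We can therefore choose $\sigma$ and $K$ so that $2\sigma-2/k\ge3/2-\varepsilon$. ∎

### A.2 Theorem 2

The units entering $\mu(\omega,S)$ lie within $\bar\Delta+1$ of $\lambda z(\omega)$. By Assumption 3 their total weight in $\mu$ is bounded, so $|\mu|\lesssim1$. Let
$$a(\omega)=\mu(\omega,\{\lambda\ell(\omega)\})-\mu(\omega,\varnothing).$$
For $x\in\mathcal R$, the indicator defining $\mu$ equals one on an interval of $y$ of length $1/\lambda$ contained in $[-2,2]$. Hence $\int_\Omega a=\theta_0$.

Define $\hat\theta^*$ by replacing $\boldsymbol S$ in the $i$th term of $\hat\theta$ with $\{\lambda\ell(\omega_i)\}$ if $D_i=1$ and with $\varnothing$ otherwise. Given the sample, $\hat\theta^*$ has mean $T(a)$ and variance $\lesssim\sum_iW_i^2$. By (S2) and (S3), $\mathbf E(\hat\theta^*-\theta_0)^2\lesssim1/n$.

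Suppose $\lambda\delta\ge4(\bar\Delta+1)$. By (S1), the units in any term with $W_i\ne0$ are farther than $\lambda\delta/2$ from the other lines. Assumption 1 gives
$$|\hat\theta-\hat\theta^*|\lesssim(\lambda\delta)^{-\gamma}\sum_i|W_i|.$$
For smaller $\lambda\delta$ this holds because $\mu$ is bounded. The first claim now follows from (S3). The stated choice of $\delta$ satisfies $(\lambda\delta)^{-\gamma}=\delta^{3/4}=\lambda^{-q(3/2)}$, so the second follows from Theorem 1. ∎

### A.3 Theorem 3

Take $r=\lambda^{3/(4\gamma+3)}$ and $\delta=r/\lambda$, so that $r^{2\gamma}=\delta^{-3/2}=\lambda^{2q(3/2)}$. Let $\mathsf e(r)$ be the expected number of empty cells, as defined in Section B.4.

If $\mathsf e(r)\ge\delta^{-3/2}$, Lemma B.6(a) shows that the squared risk is $\gtrsim\delta^{3/2}$. Otherwise, Lemma B.6(b) shows that it is at least $c_1\delta^{3/2}/2-C_1\delta^2$. This is also $\gtrsim\delta^{3/2}$ for large $\lambda$. ∎

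### A.4 Theorem 4

**(a)** Among lines $\ell(\vartheta,\lambda\rho)$ with $|\rho|\le\rho_*/8$, let $L_1$ be those with $\vartheta\in[0,\pi/6]$ and $L_2$ those with $\vartheta\in[\pi/2,2\pi/3]$. Every line in $L_1$ crosses every line in $L_2$ inside $B(0,\lambda)$. So $\boldsymbol S$ misses one of these sets, call it $L$, with probability at least $1/2$.

Use the potential outcomes (B.5) with $\tau=\pm M_0\mathbf 1_L$. When $\boldsymbol S$ misses $L$, both choices produce the same data. Their estimands differ by $2M_0F(L)\gtrsim1$.

**(b)** Let $r=(\lambda\log\lambda)^{1/(2\gamma+1)}$, $\delta=r/\lambda$, and $n_0=C'\delta^{-1}\log\lambda=C'r^{2\gamma}$ for a large constant $C'$. One of the events $\{|\boldsymbol S|\ge n_0\}$ and $\{|\boldsymbol S|<n_0\}$ has probability at least $1/2$. It suffices to bound the risk of the design conditioned on that event.

In the first case, each line meets a given cell's interior with probability $\gtrsim\delta$, as in (B.6). Thus $\mathsf e(r)\le1$ if $C'$ is large. Since $\delta^2=o(r^{-2\gamma})$, Lemma B.6(b) gives squared risk $\gtrsim r^{-2\gamma}$.

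In the second case, use cells of side $\lambda\delta'$ with $\delta'=c'/n_0$. There are at least $\delta'^{-2}$ cells, and the lines meet $O(n_0/\delta')$ of them. For small $c'$, at least half are empty. Lemma B.6(a) gives squared risk $\gtrsim\delta'\gtrsim r^{-2\gamma}$.

**(c)** A uniform line passes within $\delta$ of a given point with probability at most $\delta/2$. Hence $\mathbf P(I_i=1\mid\omega_i)\ge1/2$ and $|W_i|\lesssim1/n$, which gives (S3). Unbiasedness and (S1) hold by construction.

Resampling one flag changes only its own term of $T(a)$ and the terms whose stations lie within $\delta$ of its old or new line. Given those two lines, the number of such stations is binomial with bounded mean. The Efron–Stein inequality gives $\operatorname{Var}T(a)\lesssim n\cdot n^{-2}$. Now apply Theorem 2. ∎

## Appendix B. Auxiliary Lemmas

### B.1 Lattice Points

**Lemma B.1.** *Let $\mathcal L\subset\mathbb R^{k+1}$ be a lattice whose nonzero elements satisfy $Nm\ge\Lambda>0$. For any $w\in\mathbb R^{k+1}$, the number of nonzero $m\in\mathcal L$ with $|m_j|\le|w_j|$ for all $j$ is*
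$$\lesssim\min\{Nw/\Lambda,\ (Nw/\Lambda)^{3/2}\}.$$

*Proof.* There are none if $Nw<\Lambda$. Otherwise, slice the box into $O(Nw/\Lambda)$ axis-parallel boxes of volume less than $\Lambda$. Each contains at most one lattice point. ∎

The lemma applies to a fractional ideal $\mathfrak d$ with $\Lambda=N\mathfrak d$.

### B.2 Moments

Define
$$A^*(\mathfrak u,\mathfrak v)=\sum_{\mathfrak d\mid\mathfrak u,\ \mathfrak d\mid\mathfrak v}\ \prod_{\mathfrak p\mid\mathfrak d}\Big(1-\frac1{N\mathfrak p}\Big),\qquad A(\mathfrak u,\mathfrak v)=\sum_{\mathfrak a\mid\mathfrak u,\ \mathfrak b\mid\mathfrak v}\frac{\mu_K(\mathfrak a)\mu_K(\mathfrak b)}{N\mathfrak a\,N\mathfrak b}A^*(\mathfrak u\mathfrak a^{-1},\mathfrak v\mathfrak b^{-1}),\tag{B.1}$$
where $\mathfrak p$ runs over primes. Write $A(u,v)$ for the value at the ideals generated by $u$ and $v$.

For $u,v$ with no zero coordinate, let $\mathcal F_{u,v}$ be the set of pairs $(\mathbf x,\mathbf x')$ in $\mathcal X^{k+1}$ with $\xi\cdot p'=u$ and $\xi'\cdot p=v$. Let $\Pi_{u,v}$ be the measure on it obtained by dividing the form $d\mathbf x\,d\mathbf x'$ by $du\,dv$.

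**Lemma B.2.** *The following hold for nonnegative or integrable $\Phi$, with sums taken over $\mathcal X(\mathcal O)$.*

*(a)* $\mathbf E\sum_{\mathbf x}\Phi(g\mathbf x)=c_K\int\Phi\,d\mathbf x$.

*(b) For nonzero $u,v\in\mathcal O$, we have $0\le A(u,v)\le A^*(u,v)$ and*
$$\mathbf E\sum_{(\mathbf x,\mathbf x')\in\mathcal F_{u,v}}\Phi(g\mathbf x,g\mathbf x')=c_K\,d_K^{-3/2}A(u,v)\int\Phi\,d\Pi_{u,v}.$$

*Proof.* Let $\mathbf x_\circ=((1,0,0),(0,0,1))$. Its stabilizer $G_\circ$ consists of the upper unitriangular matrices, with Lebesgue measure $dn$ on the entries. Normalize Haar measure on $G$ by $dg=d\mathbf x\,dn$. In each factor this gives $\mathfrak{sl}_3(\mathbb Z)$ covolume one in the Lie algebra. With this normalization,
$$\operatorname{vol}(G/\Gamma)=d_K^4\,\zeta_K(2)\zeta_K(3).$$
This is the classical form of the theorem that $SL_3$ has Tamagawa number one (Weil, 1982, Chapter III).

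**(a)** Given $(p,\xi)\in\mathcal X(\mathcal O)$, choose $p^*,\xi^*\in\mathcal O^3$ with $\xi\cdot p^*=\xi^*\cdot p=1$. The matrix with columns $p$, $\xi\times\xi^*$, $p^*$ has determinant one and maps $\mathbf x_\circ$ to $(p,\xi)$. So $\mathcal X(\mathcal O)=\Gamma\mathbf x_\circ$, and likewise $\mathcal X^{k+1}=G\mathbf x_\circ$. The group $G_\circ\cap\Gamma$ has covolume $d_K^{3/2}$ in $G_\circ$. Unfolding the sum gives the constant $d_K^{3/2}/\operatorname{vol}(G/\Gamma)=c_K$.

**(b)** When $\mathbf x=\mathbf x_\circ$, the second element of a pair in $\mathcal F_{u,v}$ has the form
$$p'=(P_1,P_2,u),\qquad\xi'=(v,X_2,X_3),\qquad vP_1+P_2X_2+uX_3=0.\tag{B.2}$$
A matrix $n\in G_\circ$ maps $((0,0,u),(v,0,0))$ to the solution with $(P_1,P_2,X_2)=(n_{13}u,n_{23}u,-n_{12}v)$. Thus $G$ acts simply transitively on $\mathcal F_{u,v}$. Also
$$d\mathbf x'=(Nu)^{-1}du\,dv\,dP_1\,dP_2\,dX_2=N(uv)\,du\,dv\,dn,$$
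so $\Pi_{u,v}$ corresponds to $N(uv)\,dg$. By unfolding, each $\Gamma$-orbit of pairs contributes $c_Kd_K^{-3/2}N(uv)^{-1}\int\Phi\,d\Pi_{u,v}$. It remains to show that the primitive solutions of (B.2) form $N(uv)A(u,v)$ orbits under $G_\circ\cap\Gamma$.

Fix $\mathfrak a\mid u$ and $\mathfrak b\mid v$. We count the orbits of solutions for which the entries of $p'$ lie in $\mathfrak a$ and those of $\xi'$ lie in $\mathfrak b$. Put $\mathfrak g=u\mathfrak a^{-1}+v\mathfrak b^{-1}$. Using $n_{23}$ and $n_{12}$, reduce $(P_2,X_2)$ to fixed representatives of $\mathfrak a/u\mathcal O\times\mathfrak b/v\mathcal O$. There are $N(uv)/N(\mathfrak{ab})$ of these.

Equation (B.2) is solvable exactly when $P_2X_2\in v\mathfrak a+u\mathfrak b=\mathfrak{abg}$. The proportion of representatives satisfying this equals the proportion of pairs in $(\mathcal O/\mathfrak g)^2$ with product zero. Classifying the first element by its annihilator $\mathfrak d$, that proportion is
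$$\frac1{N\mathfrak g}\sum_{\mathfrak d\mid\mathfrak g}\prod_{\mathfrak p\mid\mathfrak d}(1-N\mathfrak p^{-1}).$$

When solutions $(P_1,X_3)$ exist, they form a coset of $\{t(u,-v):t\in\mathfrak g^{-1}\}$. The remaining entry $n_{13}$ translates $t$ by $\mathcal O$, leaving $N\mathfrak g$ orbits. The total is therefore
$$\frac{N(uv)}{N(\mathfrak{ab})}\,A^*(u\mathfrak a^{-1},v\mathfrak b^{-1}).$$
Möbius inversion over $\mathfrak a$ and $\mathfrak b$ gives the primitive count. Comparing it with the count for $\mathfrak a=\mathfrak b=\mathcal O$ gives $0\le A\le A^*$. ∎

### B.3 Pair Correlations

Let $\psi_1(t)=\int\psi(t,t')\,dt'$ and $\Psi_1(u)=\prod_j\psi_1(u_j)$. By (3), $\tilde\psi_1(s)=s^2\tilde b(s)^2$, so
$$\int\psi_1(t)\,dt=1,\qquad\int\psi_1(t)\,\frac{dt}t=0.\tag{B.3}$$
Define
$$\kappa_1(U)=\frac{d_K^{1/2}\zeta_K(3)}{NU}\sum_{\mathfrak d}\frac{\mu_K(\mathfrak d)}{N\mathfrak d^2}\sum_{u\in\mathfrak d\setminus\{0\}}\Psi_1(u/U).$$

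**Lemma B.3.** *Fix $\sigma\in(1/2,3/4)$. Uniformly over $U,V$ with no zero coordinate,*
$$\kappa(U,V)=\kappa_1(U)+\kappa_1(V)-1+O\big((NU\,NV)^{-\sigma}\big).$$

*Proof.* Let $\chi$ range over the normalized unramified Hecke characters of $K$. These are the unitary characters of the group $\mathcal I$ of fractional ideals that satisfy $\chi(u\mathcal O)=\chi_\infty(u)^{-1}$, where
$$\chi_\infty(U)=\prod_j\operatorname{sgn}(U_j)^{e_j}|U_j|^{it_j},\qquad e_j\in\{0,1\},\quad t_j\in\mathbb R,\quad\sum_jt_j=0.$$
We use the following classical facts (Neukirch, 1999, Chapter VII; Rademacher, 1959).

- The vectors $t$ lie in a lattice, and each occurs boundedly many times.
- The function $L(s,\chi)=\sum_{\mathfrak a}\chi(\mathfrak a)N\mathfrak a^{-s}$ is entire unless $\chi$ is trivial. In that case it is $\zeta_K$, whose only pole is a simple one at $s=1$.
- On $0\le\Re s\le4$, the function $L(s,\chi)$, multiplied by $s-1$ if $\chi$ is trivial, is bounded by a fixed polynomial in $|s|+\|t\|$.

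The group $((\mathbb R^\times)^{k+1}\times\mathcal I)/K^\times$ is the product of $\mathbb R$ and a compact group. For $\Phi\in C_c^\infty((0,\infty)^{k+1})$, Fourier inversion on this group gives
$$\sum_{u:\,u\mathcal O=\mathfrak a}\Phi(u/U)=C_K\sum_\chi\frac1{2\pi i}\int_{\Re s=2}\tilde\Phi(s+it)\,\chi_\infty(U)\chi(\mathfrak a)\Big(\frac{NU}{N\mathfrak a}\Big)^sds,\tag{B.4}$$
where $\tilde\Phi(s+it)=\int\Phi(w)\prod_jw_j^{s+it_j-1}dw$. To find the constant, sum over $\mathfrak a$, divide by $NU$, and let $U\to\infty$ along the diagonal. The left side tends to $d_K^{-1/2}\int\Phi$, and the right side tends to its residue at $s=1$. Hence $C_K\operatorname{Res}_{s=1}\zeta_K=d_K^{-1/2}$.

Apply (B.4) in both variables of (A.4). Then $\kappa(U,V)$ equals $d_K\zeta_K(2)\zeta_K(3)C_K^2$ times
$$\sum_{\chi_1,\chi_2}\frac{\chi_{1\infty}(U)\chi_{2\infty}(V)}{(2\pi i)^2}\iint_{\Re s_1=\Re s_2=2}Z\,\prod_j\tilde\psi(s_1+it_{1j},s_2+it_{2j})\,(NU)^{s_1-1}(NV)^{s_2-1}ds_1ds_2.$$
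By (B.1), the twisted Dirichlet series of $A$ is
$$Z=\frac{L(s_1,\chi_1)\,L(s_2,\chi_2)\,L(s_1+s_2,\chi_1\chi_2)}{L(s_1+1,\chi_1)\,L(s_2+1,\chi_2)\,L(s_1+s_2+1,\chi_1\chi_2)}.$$
This ratio is familiar from the constant term of $GL_3$ Eisenstein series (Bump, 1984).

We move both contours to real part $1-\sigma$. Throughout the region crossed, the reciprocal of the denominator is bounded, by the Euler product. The third factor in the numerator has a pole only when $\chi_1\chi_2$ is trivial and $s_1+s_2=1$. In that case $t_{1j}+t_{2j}=0$ for all $j$, so the zero in (3) cancels the pole. The only remaining poles are at $s_1=1$ with $\chi_1$ trivial and at $s_2=1$ with $\chi_2$ trivial.

The product of the $\tilde\psi$ factors decays faster than any power of $|\Im s_1|+|\Im s_2|+\|t_1\|+\|t_2\|$, because each $t$ has coordinate sum zero. So the shifts are justified, and all sums and integrals converge absolutely. In each variable write $I_2=I_{1-\sigma}+\mathrm{Res}$, where $I_x$ denotes integration on $\Re s=x$. Then
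$$I_2\otimes I_2=I_{1-\sigma}\otimes I_{1-\sigma}+I_2\otimes\mathrm{Res}+\mathrm{Res}\otimes I_2-\mathrm{Res}\otimes\mathrm{Res}.$$

The first term is $O((NU\,NV)^{-\sigma})$. The residue of $Z$ at $s_2=1$ is
$$\frac{\operatorname{Res}_{s=1}\zeta_K}{\zeta_K(2)}\cdot\frac{L(s_1,\chi_1)}{L(s_1+2,\chi_1)}.$$
The last ratio is the twisted Dirichlet series of $\mathfrak u\mapsto\sum_{\mathfrak d\mid\mathfrak u}\mu_K(\mathfrak d)N\mathfrak d^{-2}$. So (B.4), applied to $\Psi_1$, identifies the second term as $\kappa_1(U)$. By symmetry the third is $\kappa_1(V)$. The double residue is
$$d_K\zeta_K(2)\zeta_K(3)\cdot\frac{d_K^{-1}}{\zeta_K(2)\zeta_K(3)}=1.\qquad∎$$

The next lemma uses the smoothing property of the Radon transform. The same property underlies the high-low inequality of Roth (1972) and Cohen, Pohoata, and Zakharov (2025).

**Lemma B.4.** *For $|a|\le1$,*
$$\Big|\iint\bar a(\boldsymbol\omega)\bar a(\boldsymbol\omega')\,(\kappa_1(U)-1)\,d\boldsymbol\omega\,d\boldsymbol\omega'\Big|\lesssim R^{-3}h^{-4}.$$

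*Proof.* Let $a_1(\boldsymbol\vartheta,\boldsymbol\rho)$ be the marginal density of $\bar a$ on the $k+1$ lines, and let $a_2(\mathbf z)$ be its marginal density on the $k+1$ stations. For $j\ge1$, fixing the line confines $y_j$ to a set of measure $O(h)$. Fixing the station does the same to $\vartheta_j$, since $\|z_j\|\ge1$. So both marginals are $O(h^k/|H|)=O(h^{-2})$, and both are supported in fixed bounded sets.

For $w\in\mathbb R^{k+1}$, let
$$\Theta(w)=\iint\bar a(\boldsymbol\omega)\bar a(\boldsymbol\omega')\,e^{-2\pi i\sum_jw_j(\langle\nu_j,z_j'\rangle-\rho_j)}d\boldsymbol\omega\,d\boldsymbol\omega'=\int\hat a_1(\boldsymbol\vartheta,-w)\,\hat a_2(w_0\nu_0,\dots,w_k\nu_k)\,d\boldsymbol\vartheta,$$
where $\hat a_1$ is the Fourier transform in $\boldsymbol\rho$. By Cauchy–Schwarz, polar coordinates, and Plancherel's theorem,
$$\int|\Theta(w)|\,(Nw)^{1/2}dw\le\|a_1\|_2\|a_2\|_2\lesssim h^{-4}.$$
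Also $\Theta\in L^1$. Indeed, for each $\boldsymbol\vartheta$, both factors in its last expression are Fourier transforms in $w$ of bounded functions with bounded support, uniformly in $\boldsymbol\vartheta$.

For $u$ with no zero coordinate, put
$$J(u)=\iint\bar a(\boldsymbol\omega)\bar a(\boldsymbol\omega')\,\frac{\Psi_1(u/U)}{NU}\,d\boldsymbol\omega\,d\boldsymbol\omega'.$$
This function is continuous on its domain, integrable, and of bounded support. With $\mathsf R=(R^2,1,\dots,1)$, its Fourier transform is
$$\hat J(m)=\int\Psi_1(t)\,\Theta(\mathsf Rmt)\,dt.$$
This is integrable, so $J$ extends continuously to $\mathbb R^{k+1}$. By the second identity in (B.3), the extension has $J(0)=\int\hat J=0$.

The lattice $\mathfrak d$ has covolume $d_K^{1/2}N\mathfrak d$. Its dual $\mathfrak d^\vee$ is a fractional ideal of norm $(d_KN\mathfrak d)^{-1}$. For nonzero $m\in\mathfrak d^\vee$, the substitution $w=\mathsf Rmt$ gives
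$$|\hat J(m)|\lesssim\int\frac{|\Theta(w)|}{Nw}\,\mathbf 1\{|\mathsf R_jm_j|\le|w_j|\text{ for all }j\}\,dw.$$
Apply Lemma B.1 to $\mathsf R\mathfrak d^\vee$ with $\Lambda=R^2/(d_KN\mathfrak d)$. This yields
$$\sum_{m\in\mathfrak d^\vee\setminus\{0\}}|\hat J(m)|\lesssim\Lambda^{-3/2}\int|\Theta(w)|(Nw)^{1/2}dw\lesssim N\mathfrak d^{3/2}R^{-3}h^{-4}.$$

Poisson summation therefore applies to $J$. By Lemma B.1, we may integrate the series defining $\kappa_1$ term by term. Since $J(0)=0$,
$$\iint\bar a(\boldsymbol\omega)\bar a(\boldsymbol\omega')\kappa_1(U)=d_K^{1/2}\zeta_K(3)\sum_{\mathfrak d}\frac{\mu_K(\mathfrak d)}{N\mathfrak d^2}\sum_{u\in\mathfrak d}J(u)=\zeta_K(3)\sum_{\mathfrak d}\frac{\mu_K(\mathfrak d)}{N\mathfrak d^3}\sum_{m\in\mathfrak d^\vee}\hat J(m).$$
The terms with $m=0$ sum to $\hat J(0)=(\int\bar a)^2$. The others sum to $O(\zeta_K(3/2)R^{-3}h^{-4})$. ∎

**Lemma B.5.** *For two flags, let $U=\langle\nu,z'\rangle-\rho$ and $V=\langle\nu',z\rangle-\rho'$. If $\sigma\in(1/2,3/4)$, then*
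$$\sup_{y,y'}\int_{([0,\pi)\times[-2,2])^2}|UV|^{-\sigma}\,d\vartheta\,d\rho\,d\vartheta'\,d\rho'<\infty.$$

*Proof.* Let $\phi=\vartheta'-\vartheta$. Then
$$U+V=-(1-\cos\phi)(\rho+\rho')+(y-y')\sin\phi,$$
$$U-V=(1+\cos\phi)(\rho'-\rho)-(y+y')\sin\phi.$$
Suppose $\cos\phi\ge0$. Since $1/2<\sigma<1$, integrating over $\rho'-\rho\in\mathbb R$ gives $O(|U+V|^{1-2\sigma})$. Integrating this over $\rho+\rho'\in[-4,4]$ gives $O((1-\cos\phi)^{1-2\sigma})=O(|\sin\phi|^{2-4\sigma})$, uniformly in $y,y'$. If $\cos\phi<0$, exchange the roles of the sum and the difference. The resulting bound is integrable in $\phi$ because $\sigma<3/4$. ∎

### B.4 Empty Cells

For $r\in(0,\lambda]$, let $\delta=r/\lambda$ and tile the plane with half-open square cells of side $r$. Let $\mathcal Q$ consist of the cells meeting $B(0,\lambda)$ together with their neighbors. These all lie in $B(0,4\lambda)$. Call a cell in $\mathcal Q$ *empty* if no line of $\boldsymbol S$ meets its interior, and let $\mathsf e(r)$ be the expected number of empty cells.

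Put $M_0=\min\{M,c\bar\Delta^{-\gamma}/2\}$. For any measurable function $\tau$ on lines with $|\tau|\le M_0$, define
$$Y_x(S)=\begin{cases}\tau(\ell)&\text{if }\ell\text{ is the only line of }S\text{ within }\bar\Delta\text{ of }x,\\0&\text{if there is no such line or more than one.}\end{cases}\tag{B.5}$$
These potential outcomes satisfy Assumptions 1 and 2. For $s>\bar\Delta$, the set $S\cap B(x,s)$ determines $Y_x(S)$, and for $s\le\bar\Delta$ we have $2M_0\le cs^{-\gamma}$. Their line-specific effect is $\tau$.

**Lemma B.6.** *Under Assumption 3, there are $c_1,C_1>0$ such that the squared risk of every design and estimator is at least*

*(a) $c_1\delta^3\,\mathsf e(r)$, for every $r\in(0,\lambda]$;*

*(b) $c_1(r^{2\gamma}+\mathsf e(r))^{-1}-C_1\delta^2$, for every $r\in[\bar\Delta+1,\lambda]$.*

*Proof.* In each part we bound the squared risk below by the mean squared error averaged over random potential outcomes, drawn independently of the design. Let $\check\theta$ denote the estimator.

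**(a)** First, for every $Q\in\mathcal Q$,
$$F(\ell\text{ meets the interior of }Q)\gtrsim\delta.\tag{B.6}$$
To see this, let $\lambda x_0$ be the center of $Q$, so that $\|x_0\|\le4$. The directions with $|\langle x_0,\nu\rangle|\le\rho_*/2$ have measure bounded below. For each of them, any $\rho$ with $|\rho-\langle x_0,\nu\rangle|<\rho_*\delta/2$ satisfies $|\rho|\le\rho_*$ and gives a line through the interior of $Q$.

Let $(X_Q)_{Q\in\mathcal Q}$ be independent uniform signs. Let $\mathcal Q(\ell)$ be the set of cells whose interiors meet $\ell$, so that $|\mathcal Q(\ell)|\lesssim1/\delta$. Use (B.5) with
$$\tau(\ell)=M_0\sin\Big(\sqrt\delta\sum_{Q\in\mathcal Q(\ell)}X_Q\Big).$$
By independence, (B.6), and $\cos\sqrt\delta\ge e^{-\delta}$,
$$\mathbf E[\theta_0X_Q]=M_0\sin\sqrt\delta\int\mathbf 1\{Q\in\mathcal Q(\ell)\}\,(\cos\sqrt\delta)^{|\mathcal Q(\ell)|-1}dF(\ell)\gtrsim\delta^{3/2}.$$

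Condition on all randomness in the design. The data do not depend on the signs of empty cells, so $\check\theta$ is orthogonal to each of those signs. By Bessel's inequality, the conditional mean of $(\check\theta-\theta_0)^2$ is at least $\sum_{Q\text{ empty}}\mathbf E[\theta_0X_Q]^2$. Averaging over the design proves (a).

**(b)** For a cell $Q$ meeting $B(0,\lambda)$, let $Q^+$ be the closed $3\times3$ block centered on it. Say that $S$ *exposes* $Q$ if exactly one line of $S$ meets $Q^+$. That line meets the interiors of at most five of the nine cells, so $Q^+$ contains an empty cell. Each cell belongs to nine blocks. The expected number of exposed cells is therefore at most $9\,\mathsf e(r)$.

Now let the $X_Q$ be independent with density proportional to $\cos^2(\pi x/M_0)$ on $[-M_0/2,M_0/2]$. For $0\le t\le\min\{M_0/2,\,c(3r)^{-\gamma}\}$ and $x\in Q$, set
$$Y_x(S)=\mathbf 1\{\operatorname{dist}(x,S)\le\bar\Delta\}\,\big(X_Q+t\,\mathbf 1\{S\text{ exposes }Q\}\big).$$
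Then $|Y_x(S)|\le M_0$, which gives Assumption 2, and Assumption 1 for $s\le\bar\Delta$. For $s>\bar\Delta$, the set $S\cap B(x,s)$ determines the first indicator. It also determines the second if $s\ge3r$, while $t\le cs^{-\gamma}$ if $s<3r$. So Assumption 1 holds.

Since $r\ge\bar\Delta$, a single line exposes every cell containing a unit of its corridor. Hence
$$\theta_0=t+\sum_Q\pi_QX_Q,\qquad\pi_Q=\int\eta_\ell(Q)\,dF(\ell),\qquad\sum_Q\pi_Q=1.$$
By Assumption 3, a corridor meets $Q$ with probability $\lesssim\delta$, and then $\eta_\ell(Q)\lesssim\delta$. Thus $\pi_Q\lesssim\delta^2$ and $\mathbf E(\theta_0-t)^2\lesssim\delta^2$.

The data are a function of the design's randomness and the variables $X_Q+t\,\mathbf 1\{\boldsymbol S\text{ exposes }Q\}$. The density of $X_Q$ has a Lipschitz square root. So each exposed cell contributes $O(t^2)$ to the squared Hellinger distance between the laws under $t$ and under $0$, and other cells contribute nothing. Averaged over the design, this distance is $O(t^2\mathsf e(r))$.

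Take $t_1=c'(r^{2\gamma}+\mathsf e(r))^{-1/2}$, with $c'$ small enough that $t_1$ is admissible and the total variation distance is at most $1/2$. By Le Cam's two-point bound, $\mathbf E(\check\theta-t)^2\gtrsim t_1^2$ for at least one $t\in\{0,t_1\}$. Part (b) now follows from
$$(\check\theta-\theta_0)^2\ge\tfrac12(\check\theta-t)^2-(\theta_0-t)^2.\qquad∎$$
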